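\documentclass[oneside,english]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\JJ}[1]{\left\langle J(#1)\right\rangle}

\begin{document}

\title[Markovian Network Interdiction on Planar Networks]{The Approximability of Markovian Network Interdiction on Planar Networks with Two or More Evaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Network Interdiction, Markov Chain, Unreactive Evader, Planar Graph, Hardness of Approximation, Graph Minor}

\begin{abstract}
In the Unreactive Markovian Evader Interdiction Problem (UME), a limited number of sensors must detect evaders who move on a network as Markov chains. The problem is known to be NP-hard, and greedy placement attains $1-1/e$ of the optimum. We prove that, unless P${}={}$NP, no polynomial-time algorithm has a better constant guarantee, even with $2$ evaders on a planar network and a budget that suffices for certain capture. More generally, fix $k\geq2$ and suppose that $B$ perfect sensors can catch $k$ evaders with certainty. Assuming P${}\neq{}$NP, we determine the best capture probability that can be guaranteed in polynomial time with $bB$ sensors on average. It is $1-e^{-b}$ up to $b=k-1$ and then rises linearly to $1$ at $b=k$, on planar and general networks alike. Finally, on every minor-closed class of networks, UME with a fixed number $k\geq2$ of evaders either has a fully polynomial approximation scheme or is NP-hard to approximate beyond $1-1/e$.
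\end{abstract}

\maketitle

\section{Introduction}

Network interdiction asks where to put a few sensors so that unwanted traffic is likely to meet one of them. When the traffic is random and takes no notice of the sensors, each stream of it can be modeled by a Markov chain, called an ``evader''. This gives the Unreactive Markovian Evader Interdiction Problem (UME) of Gutfraind, Hagberg and Pan \cite{GHP}, a relative of the flow interception problems in \cite{BKX}.

As an example, suppose that two gangs of smugglers use the same road map. The fewest checkpoints that stop either gang alone form a minimum cut, which is easy to compute. To do better than one cut per gang, the police must find checkpoints that serve against both. One might hope that such savings can be found at least approximately, since there are only two gangs, their motion has no memory, and the map is planar. We show that in the worst case these three facts give no advantage over greedy placement.

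It was shown in \cite{GHP} that the objective of UME is submodular, so that greedy placement attains $1-1/e$ of the optimum, and the approximability of the problem was left open. Gutfraind and Ahmadizadeh \cite{GA} used the Four Color Theorem to prove that it is NP-hard to decide whether a given budget catches $2$ evaders with certainty. Their networks are planar apart from the target. They encode Planar Vertex Cover, which has an approximation scheme \cite{Baker}. Johnson and Gutfraind \cite{JG} solved UME on paths and cycles, and showed that $1-1/e$ is optimal when the number of evaders is unbounded. For $1$ evader they proved that UME is NP-hard, while ``Full Interdiction'' (certain capture with the fewest sensors) is a minimum cut problem.

Two results on related problems bear on a bounded number of evaders in general networks. Linear threshold influence maximization on acyclic graphs is a case of UME with $1$ evader, and it is APX-hard \cite{LT}. Directed Multicut with $k$ pairs is a case of Full Interdiction with $k$ evaders and sensor costs, and under the Unique Games Conjecture it is hard to approximate within any factor below $k$ \cite{Lee}. Neither result concerns planar networks.

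An instance of UME consists of a graph $G(V,E)$, whose edges may be traversed in either direction, and $k$ evaders. Evader $i$ has a source distribution $\mathbf{a}^{(i)}$, a transition matrix $\mathbf{M}^{(i)}$ supported on the edges, a target $t^{(i)}$ at which he leaves the network, and a weight $w^{(i)}>0$, with $\sum_i w^{(i)}=1$. We assume that without sensors he reaches the target with probability $1$. A sensor on the directed edge $(u,v)$ detects each passage independently with probability $d_{uv}$. The sensors are ``perfect'' if all $d_{uv}=1$. All numbers are rational. In node interdiction, a sensor at $u$ acts on every edge leaving $u$. All results below hold for both edge and node interdiction.

For a set $Q$ of sensors, let $J^{(i)}(Q)$ be the probability that evader $i$ is detected. The objective is to maximize
\[
\JJ{Q}=\sum_{i=1}^{k}w^{(i)}J^{(i)}(Q)
\]
subject to $|Q|\leq B$. It can be evaluated in polynomial time by solving linear systems \cite{GHP}.

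Our results are expressed through the concave, nondecreasing function
\[
\gamma_k(b)=\begin{cases}
1-e^{-b} & 0\leq b\leq k-1,\\
1-(k-b)\,e^{1-k} & k-1\leq b\leq k,\\
1 & b\geq k.
\end{cases}
\]
Fix $k\geq2$ and suppose that $B$ perfect sensors can catch all $k$ evaders with certainty. The main result, in Section~\ref{sec:hard}, is that it is NP-hard to exceed $\gamma_k(b)$ by any constant with $bB$ sensors, even on planar networks. At $b=1$ this says that the greedy guarantee is optimal already for $2$ evaders. Section~\ref{sec:alg} shows that $\gamma_k(b)$ is attained on every network, if the budget need only hold on average. Section~\ref{sec:minor} shows that a minor-closed class of networks is this hard if it contains all planar graphs, and otherwise admits an approximation scheme.

\section{UME with $2$ or more evaders is hard to approximate on planar networks}\label{sec:hard}

The reduction starts from Feige's $k$-prover system. Each evader plays one prover, and a placement that works efficiently against two evaders yields answers on which two provers agree. We substitute this gadget into itself many times and examine a level at which little is lost to double detections. At that level every sub-gadget is either sparsely guarded, or essentially its sensors serve one evader each. The first kind produces the exponential part of $\gamma_k$, and the second produces the linear part. Recursive composition of prover games was used earlier by Halperin and Krauthgamer for Group Steiner Tree \cite{HK}.

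A ``$k$-partite system'' has disjoint sets of questions $X_1,\dots,X_k$, a set $A$ of labels, and a set $R$ of $N$ constraints. Each constraint $r$ has questions $q_i(r)\in X_i$ for $i=1,\dots,k$ and a set $T_r\subseteq A^k$ of accepted tuples. A labeling $\sigma$ assigns a label to each question. It ``satisfies'' $r$ if some $\tau\in T_r$ has $\tau_i=\sigma(q_i(r))$ for all $i$. It ``weakly satisfies'' $r$ if some $\tau\in T_r$ has $\tau_i=\sigma(q_i(r))$ for at least two values of $i$.

\begin{lem}[Feige]\label{lem:feige}
For all $k\geq2$ and $\eta>0$ there is a finite set $A$ such that it is NP-hard to distinguish two kinds of $k$-partite systems with labels $A$: ``YES'' systems, in which some labeling satisfies every constraint, and ``NO'' systems, in which every labeling weakly satisfies at most $\eta N$ constraints.
\end{lem}

This is \cite[Lemma 2.3.1]{Feige}, a consequence of parallel repetition \cite{Raz}, with a constant number of repetitions. The constraints are the verifier's random strings, and $T_r$ consists of the tuples of pairwise consistent answers.

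\begin{thm}\label{thm:hard}
Fix $k\geq2$ and $\varepsilon>0$. Given $k$ evaders on a planar network and an integer $B\geq1$, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item[YES:] Some set $Q$ of $B$ sensors has $\JJ{Q}=1$.
\item[NO:] Every set $Q$ of sensors, of any size, has $\JJ{Q}\leq\gamma_k(|Q|/B)+\varepsilon$.
\end{itemize}
This holds with perfect sensors and with evaders who have equal weights, share one target and never visit a node twice.
\end{thm}

\emph{Proof:} We may assume that $\varepsilon<1$ is rational. Fix the constants
\[
\theta=\frac{\varepsilon}{8k},\qquad \eta=\theta^2,\qquad D=\lceil\theta^{-3}\rceil,\qquad W=\lceil 8k/\varepsilon\rceil .
\]
Given a system from Lemma~\ref{lem:feige}, set $B=N^D$ and build the instance in three steps.

\medskip\noindent
Step 1: The ideal routes. A ``cell'' is a pair $(r,\tau)$ with $r\in R$ and $\tau\in T_r$. A ``block'' is a word $u$ of at most $D$ cells, and $|u|$ is its length. The blocks of length $D$ are called ``sites''. The children of a shorter block $u$ are the words $uc$, where $c$ is a cell. For $q\in X_i$ let $R_q=\{r:q_i(r)=q\}$, and discard questions for which this set is empty.

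Evader $i$ ``crosses'' a site by passing through it. He crosses any other block $u$ as follows.
\begin{enumerate}
\item He chooses $q\in X_i$ with probability $|R_q|/N$.
\item He makes one ``round'' for each label $\alpha\in A$, in a fixed order. In round $\alpha$ he chooses a new uniform $r\in R_q$. He then crosses, one after another, all the children $u(r,\tau)$ with $\tau\in T_r$ and $\tau_i=\alpha$.
\end{enumerate}
Every choice uses fresh randomness. The ``ideal route'' of evader $i$ is the sequence of sites he passes in crossing the empty word. For a set $Q$ of sites, let $J_0(Q)$ be the probability that the ideal route meets $Q$, averaged over the $k$ evaders.

\medskip\noindent
Step 2: A planar Markov chain for each evader. We must realize the ideal routes without creating other useful places for sensors, so we spread the traffic over $L=WB$ parallel ``lanes''. A ``gate'' is an interval of lanes, and a ``program'' is a sequence of gates. The evader starts on a uniformly random lane and meets the gates in order. If his lane belongs to the gate, he passes through it and leaves on a uniformly random lane of the gate. Otherwise he keeps his lane.

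A ``mixer'' on an interval of $p$ lanes consists of $g$ sweeps, each made of the two-lane gates $\{1,2\},\{2,3\},\dots,\{p-1,p\}$ of that interval. The number $g$ is chosen below. For evader $i$ and block $u$, define a program $\Pi_i(u)$ on $WN^{D-|u|}$ lanes:
\begin{itemize}
\item[(a)] If $u$ is a site, $\Pi_i(u)$ is a single gate on all $W$ lanes. This gate represents $u$.
\item[(b)] Otherwise divide the lanes into $N$ equal intervals $I_r$, $r\in R$, ordered so that $I_q=\bigcup_{r\in R_q}I_r$ is an interval for each $q\in X_i$. Begin with a mixer on all the lanes. Then, for each $\alpha\in A$ in turn, put a mixer on every $I_q$, and follow it on each $I_r$ by the programs $\Pi_i(u(r,\tau))$ with $\tau\in T_r$ and $\tau_i=\alpha$.
\end{itemize}
Evader $i$ runs the program of the empty word. It contains each site exactly once. If every mixer returned an exactly uniform lane of its interval, he would follow the ideal route.

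To bound the error of a mixer, let $x\in\mathbb{R}^p$ have coordinate sum $0$. Put $x^0=x$, and obtain $x^j$ from $x^{j-1}$ by averaging coordinates $j$ and $j+1$. Each averaging is an orthogonal projection, so
\[
\Delta:=\|x\|^2-\|x^{p-1}\|^2=\sum_{j=1}^{p-1}\|x^j-x^{j-1}\|^2
\]
and hence $\|x^j-x\|\leq\sqrt{p\Delta}$. Coordinates $j$ and $j+1$ of $x^j$ are equal, so $|x_j-x_{j+1}|\leq2\sqrt{p\Delta}$. As the coordinates of $x$ sum to $0$, each has absolute value at most $2p\sqrt{p\Delta}$, and $\|x\|^2\leq4p^4\Delta$. Thus a sweep multiplies the squared Euclidean distance from the uniform distribution by at most $1-1/(4p^4)$.

From any entry lane, the exit lane of a mixer is therefore within total variation distance $\sqrt{L}\,e^{-g/(8L^4)}$ of uniform. There are polynomially many mixers. Choose $g$, polynomially large, so that their errors sum to at most $\varepsilon/4$.

Now draw the program in the plane. If it has $m$ gates, take the nodes $(3j,y)$ for $0\leq j\leq m$ and $1\leq y\leq L$. Gate $j$, with lowest lane $y_j$, is the edge from $(3j-2,y_j)$ to $(3j-1,y_j)$. For each lane $y$ of the gate, join $(3j-3,y)$ to the tail of this edge and join its head to $(3j,y)$. For each other lane, join $(3j-3,y)$ to $(3j,y)$. Finally join all the nodes $(3m,y)$ to a target at $(3m+1,0)$. These straight edges do not cross. The evader is a Markov chain on this graph: he starts at a uniformly random node $(0,y)$ and always takes a uniformly random edge to the right.

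\medskip\noindent
Step 3: The common planar network. We deform the $k$ drawings so that their sites coincide (compare \cite{PW}). Number the sites $\nu=1,2,\dots$, in the same way for all the evaders. To the drawing of one evader, apply first the map $(x,y)\mapsto(x,y+\varphi(x))$ and then the map $(x,y)\mapsto(x+\psi(y),y)$. Here $\varphi(3m+1)=0$ and $\psi(0)=-(3m+1)$, and whenever gate $j$ represents site $\nu$,
\begin{align*}
\varphi(3j-2)&=2\nu-y_j, & \varphi(3j-1)&=2\nu+1-y_j,\\
\psi(2\nu)&=-(3j-2), & \psi(2\nu+1)&=-(3j-1).
\end{align*}
Both functions are linear between consecutive prescribed points and constant beyond them. The two maps are homeomorphisms of the plane, so the drawing still has no crossings. Site $\nu$ is now the segment from $(0,2\nu)$ to $(0,2\nu+1)$, and the target is $t=(0,0)$.

Let $G$ be the union of the $k$ deformed drawings, with additional nodes at all bends and all isolated intersections of segments. It is a plane graph, and it is computable in polynomial time because there are polynomially many segments with rational coordinates of polynomial length. It contains a subdivision of the graph of each evader, and the evader moves on that subdivision. Where the drawings of different evaders meet, each follows his own transition matrix, so his route is unaffected. Each site is a single edge of $G$, since every drawing contains it and no drawing crosses itself. Make all sensors perfect and all weights $1/k$.

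\medskip\noindent
Observation 1: in an ideal crossing of a block, each child is crossed at most once, and with probability $(|R_q|/N)\cdot(1/|R_q|)=1/N$. Hence the ideal route crosses block $u$ with probability $N^{-|u|}$.

\smallskip\noindent
Observation 2: given the question $q$, the rounds of an ideal crossing are independent. Given which blocks of length $j$ the ideal route crosses, their crossings are independent and have the law described in Step 1.

\smallskip\noindent
Observation 3: for every set $Q$ of at most $kB$ sensors in $G$, there is a set $Q'$ of at most $|Q|$ sites with $\JJ{Q}\leq J_0(Q')+\varepsilon/2$. Indeed, a sensor at an end of a site acts like a sensor on that site, and a sensor at $t$ detects nothing. Every gate preserves the uniform distribution on the lanes, so an evader passes any other non-site edge or node with probability at most $2/L$. The sensors placed there contribute at most $2kB/L\leq\varepsilon/4$. Replacing the mixers by exact ones changes the capture probability by at most another $\varepsilon/4$.

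\begin{claim}
If the system is a ``YES'' system, then $B$ sensors catch every evader with probability $1$.
\end{claim}

\emph{Justification:} Let $\sigma$ satisfy all the constraints. Call the $N$ cells
\[
\bigl(r,(\sigma(q_1(r)),\dots,\sigma(q_k(r)))\bigr),\qquad r\in R,
\]
``good''. Put sensors on the $N^D$ sites made of good cells, or at their tails for node interdiction. An evader who chooses $q$ in a block $u$ crosses a child $uc$ with $c$ good in round $\sigma(q)$. By induction he reaches a sensor. This holds whatever lanes the mixers return, so it also holds in $G$.

\medskip
From now on the system is a ``NO'' system, $Q$ is a set of sites, and all crossings are ideal. Let $y_i(u)$ be the probability that evader $i$ meets $Q$ during a crossing of $u$. Let $b(u)$ be the number of sites of $Q$ with prefix $u$, divided by $N^{D-|u|}$. Thus $b(u)=\frac1N\sum_c b(uc)$ for $|u|<D$.

For $|u|<D$, let $Z$ count the children in which evader $i$ meets $Q$ during a crossing of $u$ (we let him continue after a detection). By Observation 1, the ``loss''
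\begin{equation}\label{eq:loss}
\ell_i(u):=\frac1N\sum_c y_i(uc)-y_i(u)=\E Z-\Pr(Z\geq1)\geq\Pr(Z\geq2)
\end{equation}
is nonnegative. Since $y_i(u)=b(u)$ at sites, it follows that $y_i(u)\leq b(u)$ for every block. The next claim says that when the losses are small, the $k$ evaders must divide this allowance among them.

\begin{claim}\label{cl:share}
Every block $u$ with $|u|<D$ satisfies
\[
\sum_{i=1}^k y_i(u)\leq b(u)+k\eta+2\sum_{i=1}^k\sqrt{\ell_i(u)}.
\]
\end{claim}

\emph{Justification:} Fix $i$ and condition on the question $q\in X_i$. List the labels as $\alpha_1,\alpha_2,\dots$ in decreasing order of the probability that $Q$ is met in their round. Set $\sigma(q)=\alpha_1$, and let $\rho_q$ be the probability that $Q$ is met in some other round.

Let $p_{\rm odd}$ be the probability that $Q$ is met in at least one of the rounds $\alpha_1,\alpha_3,\dots$, and define $p_{\rm even}$ likewise for $\alpha_2,\alpha_4,\dots$. The rounds are independent, so the ordering gives $p_{\rm odd}\geq p_{\rm even}$. For the same reason, the corresponding probability for $\alpha_3,\alpha_5,\dots$ is at most $p_{\rm even}$. Hence $\rho_q\leq2p_{\rm even}$ and
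\[
\Pr(Z\geq2\mid q)\geq p_{\rm odd}\,p_{\rm even}\geq\rho_q^2/4 .
\]
By \eqref{eq:loss} and Jensen's inequality, $\E\rho_q\leq2\sqrt{\ell_i(u)}$.

Averaged over $q$, the constraint chosen in round $\sigma(q)$ is uniform on $R$. Using $y_i\leq b$ for the children, we get
\[
y_i(u)\leq2\sqrt{\ell_i(u)}+\frac1N\sum_{r\in R}\min\Bigl\{1,\sum_{\tau\in T_r:\ \tau_i=\sigma(q_i(r))}b\bigl(u(r,\tau)\bigr)\Bigr\}.
\]
The sets $X_i$ are disjoint, so the choices made for the $k$ evaders form a single labeling $\sigma$. Sum the last inequality over $i$. If $\sigma$ does not weakly satisfy $r$, each $\tau\in T_r$ appears for at most one $i$. Such constraints therefore contribute at most $\frac1N\sum_c b(uc)=b(u)$ in total. There are at most $\eta N$ other constraints, and each contributes at most $k/N$.

\begin{claim}\label{cl:no}
If $b=|Q|/B\leq k$, then $J_0(Q)\leq\gamma_k(b)+\varepsilon/2$.
\end{claim}

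\emph{Justification:} Put $Y_j=\sum_i\sum_{|u|=j}N^{-j}y_i(u)$. Then $Y_0\geq0$ and $Y_D=kb\leq k^2$, so for some $j<D$,
\begin{equation}\label{eq:level}
\sum_i\sum_{|u|=j}N^{-j}\ell_i(u)=Y_{j+1}-Y_j\leq k^2/D\leq k^2\theta^3 .
\end{equation}
Call a block of this length ``heavy'' if $b(u)>\theta$ and ``light'' otherwise. The sum $b=\sum_{|u|=j}N^{-j}b(u)$ splits accordingly as $b=b_{\rm heavy}+b_{\rm light}$. Note that $\sum_{u\text{ heavy}}N^{-j}\leq k/\theta$.

Let $H_i$ be the sum of $y_i(u)$ over the heavy blocks that evader $i$ crosses, and let $\Lambda_i$ be the same sum over the light blocks. Observation 1 gives $\E\Lambda_i\leq b_{\rm light}$. Multiply Claim~\ref{cl:share} by $N^{-j}$ and sum over the heavy blocks. With \eqref{eq:level} and the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:heavy}
\sum_i\E H_i\leq b_{\rm heavy}+k\eta\cdot\frac{k}{\theta}+2\sqrt{\frac{k^2}{\theta}}\sqrt{k^2\theta^3}=b_{\rm heavy}+3k^2\theta .
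\end{equation}

Given the blocks of length $j$ that he crosses, evader $i$ escapes with probability $\prod(1-y_i(u))$ over those blocks, by Observation 2. The heavy factors have product at least $(1-H_i)_+=\max\{1-H_i,0\}$. Each light factor has $y=y_i(u)\leq\theta$, so it differs from $e^{-y}$ by at most $y^2/2\leq\theta y/2$. The light factors thus have product at least $e^{-\Lambda_i}-\theta\Lambda_i/2$. For any $s\geq0$ we have $e^{-\Lambda_i}\geq e^{-s}(1+s-\Lambda_i)$, and therefore
\begin{align*}
\prod(1-y_i(u))&\geq(1-H_i)_+\,e^{-\Lambda_i}-\theta\Lambda_i/2\\
&\geq e^{-s}\bigl((1+s)(1-H_i)-\Lambda_i\bigr)-\theta\Lambda_i/2 .
\end{align*}
Take expectations and average over $i$. Using \eqref{eq:heavy} and $(1+s)e^{-s}\leq1$,
\[
1-J_0(Q)\geq e^{-s}\Bigl(1+s-\frac{1+s}{k}\,b_{\rm heavy}-b_{\rm light}\Bigr)-4k\theta .
\]
Choose $s=\min\{b,k-1\}$. Then $(1+s)/k\leq1$, so the right side is at least
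\[
e^{-s}(1+s-b)-4k\theta=1-\gamma_k(b)-\varepsilon/2 .
\]

\medskip
Since $\gamma_k$ is nondecreasing, Claim~\ref{cl:no} and Observation 3 give the NO case of the theorem for all sets of at most $kB$ sensors. For larger sets the bound exceeds $1$. \qed

\section{Greedy placement and minimum cuts attain the bound}\label{sec:alg}

The bound of Theorem~\ref{thm:hard} is matched by combining the algorithms of \cite{GHP} and \cite{JG}. A ``randomized placement'' is an explicit list of sensor sets with rational probabilities. Its size and its capture probability are the expected values of $|Q|$ and $\JJ{Q}$.

\begin{thm}\label{thm:curve}
Fix $k\geq2$ and a rational $b\geq0$. Consider instances with $k$ evaders, perfect sensors and an integer $B$ such that some $B$ sensors achieve certain capture.
\begin{itemize}
\item[(a)] On every network, a randomized placement of size at most $bB$ and capture probability at least $\gamma_k(b)$ can be found in polynomial time. A single set suffices if $b\geq k$, or if $b\leq k-1$ and $bB$ is an integer.
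\item[(b)] Unless P${}={}$NP, $\gamma_k(b)$ cannot be replaced in \textup{(a)} by any larger constant, even on planar networks.
\end{itemize}
\end{thm}

\begin{proof}
(a) A set catches evader $i$ with certainty exactly when it separates his sources from his target in the digraph of his possible moves. A smallest such set is a minimum cut \cite[Theorem 7]{JG}, and it has size at most $B$. The union $C$ of these $k$ cuts has $|C|\leq kB$ and $\JJ{C}=1$. This settles $b\geq k$.

The objective is monotone and submodular \cite{GHP}. So for any $Q$, adding one of the $B$ sensors that achieve certain capture gains at least $(1-\JJ{Q})/B$. The set $Q_j$ obtained after $j$ greedy steps therefore has $1-\JJ{Q_j}\leq(1-1/B)^j$.

For $b\leq k-1$, write $bB=j+\lambda$ with $j$ an integer and $0\leq\lambda<1$. Use $Q_{j+1}$ with probability $\lambda$ and $Q_j$ otherwise. The escape probability is at most $(1-1/B)^j(1-\lambda/B)\leq e^{-b}$. For $k-1<b<k$, use $Q_{(k-1)B}$ with probability $k-b$ and $C$ otherwise. The size is at most $bB$, and the escape probability is at most $(k-b)e^{1-k}$.

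(b) The function $\gamma_k$ is concave and nondecreasing. Hence in the NO case of Theorem~\ref{thm:hard}, every randomized placement of size at most $bB$ has capture probability at most $\gamma_k(b)+\varepsilon$. Evaluating the output of an algorithm that guarantees $\gamma_k(b)+2\varepsilon$ would distinguish the two cases.
\end{proof}

\section{Excluding a planar minor gives an approximation scheme}\label{sec:minor}

It remains to ask which restrictions on the network do help. A class of graphs is ``minor-closed'' if it is closed under deleting nodes and edges and under contracting edges. For such classes there are only two possibilities.

\begin{thm}\label{thm:minor}
Fix $k\geq2$ and a minor-closed class $\mathcal{G}$. Consider instances with $k$ evaders whose network, including the targets, lies in $\mathcal{G}$.
\begin{itemize}
\item[(a)] If $\mathcal{G}$ contains all planar graphs, then for every $\varepsilon\in(0,1)$ it is NP-hard to approximate UME within $1-1/e+\varepsilon$ and Full Interdiction within $k-\varepsilon$, even with perfect sensors.
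\item[(b)] Otherwise, for arbitrary weights and sensor efficiencies, UME has a fully polynomial-time approximation scheme and Full Interdiction is solvable in polynomial time.
\end{itemize}
\end{thm}

\emph{Proof:} Part (a) follows from Theorem~\ref{thm:hard}, because $\gamma_k(1)=1-1/e$ and $\gamma_k(k-\varepsilon)<1$. In (b) the graphs of $\mathcal{G}$ exclude a fixed planar minor. They therefore have bounded treewidth \cite{RS}, and a tree decomposition of bounded width can be found in linear time \cite{Bod}. We use the standard method of trimming a dynamic program \cite{Woe}. To keep the rounding errors multiplicative, we first write $J^{(i)}$ as a ratio of sums of nonnegative terms.

\medskip\noindent
Step 1: A formula with nonnegative terms. For one evader, add a start node $\mathsf{o}$ and absorbing nodes $\mathsf{c}$ (caught) and $\mathsf{f}$ (free). Give the arc $\mathsf{o}\to v$ weight $a_v$. From the target, and from each node that the evader cannot reach, draw only an arc of weight $1$ to $\mathsf{f}$. Every directed edge $(u,v)$ leaving another node gives an arc $u\to v$ and its own arc $u\to\mathsf{c}$. Their weights are $M_{uv}(1-d_{uv})$ and $M_{uv}d_{uv}$ if the edge is interdicted, and $M_{uv}$ and $0$ if it is not.

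A ``forest'' is an acyclic choice of one outgoing arc at every node other than $\mathsf{c}$ and $\mathsf{f}$. Its weight is the product of the weights of its arcs. Let $F_{\mathsf{c}}$ and $F_{\mathsf{f}}$ be the total weights of the forests in which $\mathsf{o}$ leads to $\mathsf{c}$ and to $\mathsf{f}$. The forest formula for absorption probabilities (see \cite{PT}) states that the capture probability is $F_{\mathsf{c}}/(F_{\mathsf{c}}+F_{\mathsf{f}})$.

\medskip\noindent
Step 2: The recursion. Take a rooted binary tree decomposition of bounded width with $m=O(|V|)$ bags, and add $\mathsf{o},\mathsf{c},\mathsf{f}$ to every bag. Assign each directed edge, with its arcs, to one bag containing its ends. Do the same for the arcs at $\mathsf{o}$ and $\mathsf{f}$. Consider edge interdiction first. A ``partial placement'' at bag $X$ chooses the sensors on the edges assigned to the subtree of $X$.

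A ``partial forest'' at $X$ is an acyclic set of arcs assigned to that subtree, with at most one arc leaving each node of $X$ and exactly one leaving every other node in the bags of the subtree. Its ``type'' is the map $X\to X$ that sends each node to the end of the path starting from it. The ``profile'' of a partial placement lists, for each evader and each type, the total weight of the partial forests of that type. It has a bounded number of entries.

A partial forest at $X$ splits uniquely into partial forests at the child bags and a set of arcs assigned to $X$. Conversely, the types at the children and that set of arcs determine whether the union is a partial forest, and of which type. This is because a type shows which nodes of its bag already have an outgoing arc and where their paths end. Hence each entry of a profile at $X$ is a sum of products of one entry from each child. The coefficients are nonnegative and depend only on the sensors assigned to $X$. At the root, $F_{\mathsf{c}}$ and $F_{\mathsf{f}}$ are sums of entries.

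\medskip\noindent
Step 3: Trimming. For a desired accuracy $\varepsilon$, let $\delta=\varepsilon/(2m)$. Work upward from the leaves, combining the placements kept at the children with all choices of the sensors assigned to $X$. Keep one partial placement for each number of sensors and each ``rounded profile''. In a rounded profile a zero entry is marked as zero and a positive entry $z$ is replaced by $\lfloor\log_{1+\delta}z\rfloor$. The entries are rationals of polynomial length, so the number of placements kept, and the running time, are polynomial in the input length and $1/\varepsilon$.

Let $m_X$ be the number of bags in the subtree of $X$. By Step 2 and induction, every partial placement at $X$ has a kept counterpart of the same size whose profile agrees with its own, entry by entry, within a factor $(1+\delta)^{m_X}$. At the root, the counterpart of an optimal set retains a fraction at least $(1+\delta)^{-2m}\geq1-\varepsilon$ of each $J^{(i)}$. Output the best kept set within the budget. The conditions $F_{\mathsf{f}}=0$ are preserved exactly, so a smallest set achieving certain capture is also kept, if one exists.

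For node interdiction, record in addition which nodes of $X$ carry sensors. Combine only placements that agree on shared nodes, and count each sensor in the highest bag containing it. \qed

\section{Discussion}

The decision problem of \cite{GA} asks whether $B$ sensors can catch $2$ evaders with probability $1$. Theorem~\ref{thm:hard} shows that it stays NP-hard when (1) the whole network is planar, including the target, and (2) in a negative instance no $B$ sensors achieve even $1-1/e+\varepsilon$. Unless P${}={}$NP, neither the number of evaders nor this constant can be lowered: the $1$-evader question is a minimum cut problem, and greedy placement attains $1-1/e$. By Theorem~\ref{thm:minor}, the planar graphs cannot be replaced by a smaller minor-closed class either.

Three questions are not settled here. First, for $k-1<b<k$ the algorithm of Theorem~\ref{thm:curve} meets the budget only on average, and the threshold for a strict budget in that range may be lower than $\gamma_k(b)$. Second, our evaders move acyclically, but we do not claim that they are non-retreating like those of \cite{GA}. Third, the planar construction relies on different evaders crossing each other's paths without interacting. It gives no lower bound for $1$ evader whose certain capture is beyond the budget.

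\end{document}
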